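\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title[Hidden symmetry and the Hodge value]{Hidden symmetry and the Hodge value of a game with restricted cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  When cooperation is restricted, Shapley's axioms generally fail to
  determine a value. We show that they determine the payoffs again
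  once the players are represented by suitable agents. For every
  connected graph of feasible coalitions with positive integer edge
  weights, we construct a finite refinement on which all values
  satisfying efficiency, the null-player property, permutation
  symmetry, and linearity give the same total to each player's agents.
  This total is the player's payoff in the Hodge decomposition of
  Stern and Tettenhorst. Consequently, on the class of all such
  graphs, the Hodge decomposition is characterized by efficiency,
  marginality, and invariance under refinement. The proof shows that
  every finite connected electrical network with integer conductances
  is a quotient of a finite graph whose symmetries force Kirchhoff's
  voltage law in the quotient.
\end{abstract}

\maketitle

\section{Introduction}

The theorem of \citet{Shapley1953} is persuasive because its four
axioms say nothing about how payoffs are to be computed, and yet they
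leave only one way to compute them. This depends on all coalitions
being feasible. When cooperation is restricted, few permutations of
the players respect the constraints, the symmetry axiom loses its
force, and uniqueness is generally lost. A common remedy is to put
another axiom in the place of symmetry. \citet{FaKe1992} use
hierarchical strength and obtain an average over feasible orders; see
also \citet{KhSeTa2016}. \citet{LaGr2009} use a regularity axiom
corresponding to Kirchhoff's voltage law and obtain an electrical
value. \citet{StTe2019} proceed by least squares instead. Their Hodge
decomposition splits a game on any connected, weighted graph of
coalitions into one component game per player. They observe that
analogs of Shapley's axioms do not single out this decomposition, and
that it can disagree with the average over feasible orders.

We prove that the missing symmetry can always be restored, and that
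restoring it produces the Hodge payoffs. A \emph{refinement} describes
the same cooperative situation in more detail: each player acts
through a group of agents, and at every stage the agents can make
exactly the moves that were available to the player, together with
moves that change nothing. For each connected graph of coalitions with
integer weights, we construct a finite refinement, independent of the
game, on which \emph{every} value satisfying Shapley's four axioms
pays each group the Hodge payoff of the player it represents
(Theorem~\ref{thm:main}). Symmetry is understood in Shapley's original
sense of invariance under permutations. The refinement is very large,
and the arrival of an agent may stand for the departure of a player.
We show that the latter feature cannot be avoided.

The construction applies to any feasible coalition in place of the
grand coalition. Thus each entry of each component game is a sum of
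payoffs whose total is fixed by Shapley's axioms, and it is also a
uniform average over the feasible orders of the agents. We deduce that
the Hodge decomposition is the only one, on the class of all these
graphs, that is efficient, depends only on marginal contributions in
the sense of \citet{Young1985}, and is unchanged by refinement
(Theorem~\ref{thm:unique}). The closest earlier results are those of
\citet{LaGr2009}, mentioned above, and of \citet{Lim2021,Lim2022}. Lim
asked for the economic meaning of the component games, characterized
them on the full hypercube using an additional reflection axiom, and
represented them by random walks on general graphs.

The idea of replacing a player by several symmetric ones is classical.
It occurs in the theory of weighted values (\citet{KaSa1987}) and in
discrete Aumann--Shapley cost sharing, which \citet{Sprumont2005}
characterized by an axiom on merging and splitting. Here the
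difficulty is to create exact symmetry from an arbitrary graph while
keeping everything finite. This is accomplished by
Theorem~\ref{thm:graph}, a statement about electrical networks whose
proof takes up Section~\ref{sec:construction}.

\section{Preliminaries}

\subsection{Restricted cooperation and the Shapley axioms}

Unless stated otherwise, a graph $G=(V,E)$ is finite, connected, and
simple, has at least two vertices, and carries a positive integer
weight $w(x,y)=w(y,x)$ on each edge. We put $w(x,y)=0$ for all other
pairs, and call $G$ \emph{unweighted} if each edge has weight $1$.

A \emph{cooperation structure} on a finite nonempty set $N$ of players
is a graph $G$ with $\{\emptyset,N\}\subset V\subset 2^N$, each of
whose edges has the form $(S,S\cup\{i\})$ with $i\notin S$. Such an
edge \emph{belongs to} player $i$, who may cross it by joining or by
leaving. The set $E_i$ of edges belonging to $i$ is a matching. A
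\emph{symmetry} of $G$ is a permutation of $N$ whose action on
coalitions preserves $V$, $E$, and $w$. A \emph{feasible order} is an
ordering of $N$ whose successive initial segments form a path in $G$.

A \emph{game} on $G$ is a function $v\colon V\to\R$ with
$v(\emptyset)=0$, and a \emph{value} on $G$ assigns a vector
$\phi(v)\in\R^N$ to each game. The \emph{Shapley axioms} are the
following.
\begin{enumerate}[label=(\alph*)]
\item Efficiency: $\sum_{i\in N}\phi_i(v)=v(N)$.
\item Null-player property: $\phi_i(v)=0$ whenever $v$ agrees at the
  two ends of every edge in $E_i$.
\item Symmetry: $\phi_i(v\circ\sigma)=\phi_{\sigma(i)}(v)$ for every
  symmetry $\sigma$ of $G$.
\item Linearity: the map $v\mapsto\phi(v)$ is linear.
\end{enumerate}
On the full unweighted hypercube, these determine the Shapley value.

\subsection{Flows, currents, and the Hodge decomposition}

A \emph{flow} on a graph is a function $J$ on ordered pairs of
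vertices that satisfies $J(y,x)=-J(x,y)$ and vanishes off the edges.
In sums over edges, each edge is taken once, with a fixed orientation.
For $u\colon V\to\R$ and adjacent vertices $x\sim y$, let
$\dd u(x,y)=u(y)-u(x)$, and set
\[
  \dd^*J(x)=\sum_{y}J(y,x),\qquad
  Lu(x)=\dd^*(w\,\dd u)(x)=\sum_y w(x,y)\bigl(u(x)-u(y)\bigr).
\]
Then $\sum_{e\in E}J(e)\,\dd u(e)=\sum_{x\in V}u(x)\,\dd^*J(x)$. Write
$\delta_x$ for the indicator function of a vertex $x$. We call $J$ a
\emph{unit flow} from $s$ to $t$ if $\dd^*J=\delta_t-\delta_s$, and a
\emph{potential flow} if $J=w\,\dd u$ for some $u$. The second
condition is Kirchhoff's voltage law. Since the kernel of the
Laplacian $L$ consists of the constants, there is exactly one unit
potential flow from $s$ to $t$. This is the \emph{current} $I^{s,t}$.

On a cooperation structure, let $\dd_iv$ equal $\dd v$ on $E_i$ and
zero elsewhere. \citet{StTe2019} define the \emph{component game}
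$v_i$ by requiring $\dd v_i$ to be the orthogonal projection of
$\dd_iv$ onto the range of $\dd$, for the inner product weighted by
$w$. Equivalently, $Lv_i=\dd^*(w\,\dd_iv)$ and $v_i(\emptyset)=0$.
Pairing this equation with a solution $h$ of
$Lh=\delta_T-\delta_\emptyset$ gives
\begin{equation}\label{eqn:current}
  v_i(T)=\sum_{e\in E_i}I^{\emptyset,T}(e)\,\dd v(e),\qquad T\in V.
\end{equation}
We call $v=\sum_iv_i$ the \emph{Hodge decomposition} and
$v\mapsto(v_i(N))_{i\in N}$ the \emph{Hodge value}. Neither changes
when $w$ is multiplied by a constant, so rational weights may always
be rescaled to integers.

The next fact is standard; see \citet{Weber1988}, \citet{AgDiEs2010},
and \citet{AlReSo2024}. We include the proof for our setting.

\begin{proposition}\label{prop:flow}
  A value satisfies (a), (b), and (d) if and only if
  \[
    \phi_i(v)=\sum_{e\in E_i}J(e)\,\dd v(e)
  \]
  for a unit flow $J$ from $\emptyset$ to $N$. This flow is unique,
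  and (c) holds if and only if it is invariant under all symmetries of
  $G$.
\end{proposition}

\begin{proof}
  Since $E_i$ is a matching, the map $v\mapsto\dd v|_{E_i}$ is onto
  $\R^{E_i}$. Axioms (b) and (d) say that $\phi_i$ factors linearly
  through this map, which gives a unique flow $J$. Axiom (a) then
  reads $\sum_xv(x)\,\dd^*J(x)=v(N)$ for all games. As $\dd^*J$ sums
  to zero, this means that $\dd^*J=\delta_N-\delta_\emptyset$.
  Comparing coefficients in (c) gives $J(\sigma e)=J(e)$.
\end{proof}

In particular, the Hodge value satisfies the Shapley axioms. So does
the average of marginal contributions over all feasible orders,
provided that there is one.

\begin{example}\label{ex:glove}
  Let $N=\{1,2,3\}$, and delete the coalition $\{2\}$ from the
  unweighted cube. The only nontrivial symmetry exchanges $1$ and $3$.
  An invariant unit flow sends $\frac12$ from $\emptyset$ to each of
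  $\{1\}$ and $\{3\}$, and is determined by the amount $c\in\R$ that
  it sends from $\{1\}$ to $\{1,2\}$. Consider the glove game, where
  $v(S)=1$ if $S$ contains $1$ and another player, and $v(S)=0$
  otherwise. The Shapley axioms allow all of the payoff vectors
  \[
    \bigl(\tfrac12,\ c,\ \tfrac12-c\bigr),\qquad c\in\R.
  \]
  As computed in \citep{StTe2019}, the Hodge value has
  $c=\frac3{10}$, whereas the average over feasible orders has
  $c=\frac14$.
\end{example}

\section{Refinement of cooperative games}

\subsection{Reductions and agents}

We first say what it means for one graph to be a more detailed
description of another.

\begin{definition}
  A \emph{reduction} $\pi\colon G'\to G$ is a map of vertices such
  that
  \[
    \sum_{b\in\pi^{-1}(y)}w'(a,b)=w\bigl(\pi(a),y\bigr)
    \qquad\text{for all $a\in V'$ and $y\in V\setminus\{\pi(a)\}$.}
  \]
  Each edge of $G'$ then either lies over an edge of $G$ or has both
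  ends over the same vertex. In the second case we call it
  \emph{idle}.
\end{definition}

For unweighted graphs, this says that each move available at $\pi(a)$
can be made at $a$ in exactly one way. Such maps are the harmonic
morphisms of multiplicity one (\citet{Urakawa2000,BaNo2009}). A
composition of reductions is a reduction. A flow $J$ on $G'$ pushes
forward to the flow
\[
  \pi_*J(x,y)=\sum_{a\in\pi^{-1}(x)}\ \sum_{b\in\pi^{-1}(y)}J(a,b).
\]

\begin{lemma}\label{lem:push}
  A reduction takes unit flows from $s$ to $t$ to unit flows from
  $\pi(s)$ to $\pi(t)$, and takes potential flows to potential flows.
  Hence $\pi_*I^{s,t}=I^{\pi(s),\pi(t)}$.
\end{lemma}

\begin{proof}
  We have $\dd^*\pi_*J(x)=\sum_{a\in\pi^{-1}(x)}\dd^*J(a)$, which
  gives the first claim. The definition of a reduction gives
  $\pi_*(w'\dd u)=w\,\dd\bar u$, where
  $\bar u(x)=\sum_{a\in\pi^{-1}(x)}u(a)$.
\end{proof}

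\begin{definition}
  A \emph{refinement} of a cooperation structure $G$ on $N$ consists
  of a cooperation structure $G'$ on a set $N'$, a reduction
  $\pi\colon G'\to G$ with $\pi(\emptyset)=\emptyset$, and disjoint
  sets $A_i\subset N'$, $i\in N$, such that every edge lying over an
  edge of $E_i$ belongs to a member of $A_i$. The members of $A_i$ are
  the \emph{agents} of $i$.
\end{definition}

A game $v$ on $G$ is played on the refinement as $v\circ\pi$. Idle
edges carry no marginal contribution, so members of $N'$ who are
nobody's agent are null. Relabeling the players and adjoining an
unconstrained null player are the simplest refinements. If a value
$\phi$ on $G'$ is given by a flow $J$, then
\begin{equation}\label{eqn:agents}
  \sum_{a\in A_i}\phi_a(v\circ\pi)=\sum_{e\in E_i}\pi_*J(e)\,\dd v(e).
\end{equation}
The same computation, with \eqref{eqn:current} and
Lemma~\ref{lem:push}, shows that the Hodge decomposition is unaffected
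by refinement:
\begin{equation}\label{eqn:hodgeInvariant}
  \sum_{a\in A_i}(v\circ\pi)_a=v_i\circ\pi.
\end{equation}

\subsection{The Shapley axioms on a refinement}

Our main result is that a suitable refinement removes all of the
freedom seen in Example~\ref{ex:glove}.

\begin{theorem}\label{thm:main}
  Let $G$ be a cooperation structure with positive integer weights,
  and let $T\in V$. There is an unweighted refinement
  $\pi\colon X\to G$, with $\pi(N')=T$ and with at least one feasible
  order, such that every value $\phi$ on $X$ satisfying the Shapley
  axioms obeys
  \[
    \sum_{a\in A_i}\phi_a(v\circ\pi)=v_i(T)
  \]
  for all games $v$ on $G$ and all $i\in N$.
\end{theorem}

Here $\phi$ need only be defined on the single structure $X$. No
relation between values on different structures is assumed. We will
derive the theorem from the following statement about graphs.

\begin{theorem}\label{thm:graph}
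  For every finite connected graph $G$ with positive integer weights,
  there are a finite connected unweighted graph $Z$, a reduction
  $p\colon Z\to G$, and a finite cyclic group $\Gamma$ acting on $Z$
  by automorphisms, such that:
  \begin{enumerate}[label=(\roman*)]
  \item over each vertex of $G$ there is a vertex fixed by $\Gamma$;
  \item $p_*J$ is a potential flow for every $\Gamma$-invariant flow
    $J$ on $Z$.
  \end{enumerate}
\end{theorem}

\begin{example}
  Let $G$ be the unweighted complete graph on $n$ vertices. We may
  take $Z$ to be the complete bipartite graph between $V\times\{0\}$
  and $V\times\{1\}$, with $p(x,j)=x$. Let $\Gamma$ fix the first side
  and permute the second side cyclically. An invariant unit flow from
  $(s,0)$ to $(t,0)$, where $s\ne t$, must send $1/n$ through each
  vertex of the second side. Its pushforward sends $2/n$ directly from
  $s$ to $t$ and $1/n$ through each other vertex, which is the
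  current. For general $G$, the construction is given in
  Section~\ref{sec:construction}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given
  Theorem~\ref{thm:graph}]
  Let $s$ and $t$ be fixed vertices of $Z$ over $\emptyset$ and $T$.
  We must turn $Z$ into a cooperation structure without losing its
  symmetry. Say that a set of edges of $Z$ \emph{leads from $s$ to
  $z$} if its set of vertices of odd degree is
  $\{s\}\mathbin{\triangle}\{z\}$. There is at most one such $z$. Use
  the same terminology with $t$ in place of $s$.

  Let $N'$ consist of two players $e^0,e^1$ for each edge $e$ of $Z$,
  and one more player $*$. For $S\subset N'$, put
  \[
    S^0=\{e:e^0\in S\},\qquad S^1=\{e:e^1\notin S\}.
  \]
  We say that $S$ has \emph{position} $z$ if either $*\notin S$ and
  $S^0$ leads from $s$ to $z$, or $*\in S$ and $S^1$ leads from $t$ to
  $z$. At a coalition $S$ with position $z$, allow the following
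  players to join or leave.
  \begin{itemize}
  \item If $*\notin S$: every $e^1$, and those $e^0$ with $e$ incident
    to $z$.
  \item If $*\in S$: every $e^0$, and those $e^1$ with $e$ incident to
    $z$.
  \item The player $*$, provided that $S\mathbin{\triangle}\{*\}$ also
    has position $z$.
  \end{itemize}
  A move that requires $e$ to be incident to $z$ changes the position
  to the other end of $e$. All other moves preserve the position. In
  particular, every move can be reversed. Let $X$ be the component of
  $\emptyset$ in the resulting unweighted graph. The position map
  $\rho\colon X\to Z$ is a reduction, and $\rho(\emptyset)=s$.

  To obtain a feasible order, first add the players $e^0$ along a
  simple path from $s$ to $t$, then all the players $e^1$, then $*$,
  and finally the remaining players $e^0$. Thus $N'$ is a vertex of
  $X$, and $\rho(N')=t$. Put $\pi=p\circ\rho$, and let $A_i$ consist
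  of the players $e^0,e^1$ for which $e$ lies over an edge of $E_i$.
  This is a refinement with $\pi(N')=T$.

  Each element of $\Gamma$ permutes the edges of $Z$, and hence the
  players in $N'$. Since it fixes $s$ and $t$, this permutation is a
  symmetry of $X$, and $\rho$ is equivariant. Now let $\phi$ satisfy
  the Shapley axioms on $X$, and let $J$ be its flow from
  Proposition~\ref{prop:flow}. Then $\rho_*J$ is a $\Gamma$-invariant
  unit flow from $s$ to $t$. By Theorem~\ref{thm:graph}, the unit flow
  $\pi_*J=p_*\rho_*J$ is a potential flow, so it equals
  $I^{\emptyset,T}$. The result follows from \eqref{eqn:agents} and
  \eqref{eqn:current}.
\end{proof}

Applying the theorem to the average over feasible orders gives a
counterpart of Shapley's permutation formula.

\begin{corollary}
  In the setting of Theorem~\ref{thm:main}, let $\Pi$ be the set of
  feasible orders of $X$, and let $S_{\sigma,a}$ be the set of
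  predecessors of $a$ in the order $\sigma$. Then
  \[
    v_i(T)=\frac1{|\Pi|}\sum_{\sigma\in\Pi}\ \sum_{a\in A_i}
    \Bigl(v\bigl(\pi(S_{\sigma,a}\cup\{a\})\bigr)
    -v\bigl(\pi(S_{\sigma,a})\bigr)\Bigr).
  \]
\end{corollary}

In Example~\ref{ex:glove}, therefore, averaging over orders gives
player $2$ the payoff $\frac14$ on $G$, but gives that player's agents
exactly $\frac3{10}$ on $X$.

\begin{remark}
  One cannot require that an agent's arrival never represent a
  player's departure. Suppose that $X$ is an unweighted refinement of
  the structure in Example~\ref{ex:glove}, with $\pi(N')=N$, and that
  $\pi$ preserves the orientation of non-idle edges. For $\lambda>0$,
  the current on $X$ for the conductances
  $w_\lambda(S,S\cup\{a\})=\lambda^{|S|}$ defines a value satisfying
  the Shapley axioms. Its pushforward is the current on $G$ for the
  conductances given by the same formula, because
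  \[
    \pi_*(w_\lambda\dd h)=w_\lambda\dd\bar h,\qquad
    \bar h(x)=\sum_{S\in\pi^{-1}(x)}\lambda^{|S|-|x|}h(S).
  \]
  The voltage law on $G$ gives
  $c(\lambda+1)=(\frac12-c)(\lambda+2)$, so
  $c=(\lambda+2)/(4\lambda+6)$ depends on $\lambda$. The Shapley
  axioms thus leave the totals undetermined on every such refinement.
\end{remark}

\begin{remark}
  On an unweighted refinement, $w(e)$ is the number of agents able to
  carry out the move $e$ at any given time. Theorem~\ref{thm:main}
  therefore interprets edge weights by counting agents, much as
  \citet{KaSa1987} interpret player weights by counting members of a
  family.
\end{remark}

\section{Construction of the symmetric graph}
\label{sec:construction}

We now prove Theorem~\ref{thm:graph}. Around each fixed vertex, $Z$
will look like a regular tree, with $\Gamma$ transitive on each level.
Far from the root, a level is spread almost evenly over $G$. The main
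task is to close up these trees into a finite graph while keeping
property (ii) exact. We first design the orbits of the closing part,
and then lift them to a graph.

It suffices to treat unweighted $G$. Indeed, let $m$ be the largest
weight. On $V\times\Z/m$, join distinct vertices $(x,j)$ and $(y,j')$
if $x=y$, or if $j+j'$ is congruent to one of $1,\dots,w(x,y)$. This
connected unweighted graph reduces to $G$, and by Lemma~\ref{lem:push}
the theorem for it implies the theorem for $G$.

From now on, $G$ is unweighted, with $n$ vertices and maximum degree
$\Delta$. Let $W$ be the quotient of $\R^V$ by the constants, with the
norm $\|\theta\|=\max\theta-\min\theta$. Let $\Lambda$ and $W_\Q$ be
the images of $\Z^V$ and $\Q^V$ in $W$. For $\theta\in W$, the
differences $\theta(y)-\theta(z)$ and the function $L\theta$ are well
defined, and $|L\theta(y)|\le\Delta\|\theta\|$. The operator induced
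by $L$ on $W$ is diagonalizable, with eigenvalues in $(0,2\Delta]$.
Write $\Q[L]$ for the algebra of rational polynomials in this
operator. It contains the inverse of each of its invertible operators.

\subsection{Regular trees over the graph}

Put $D=4\Delta+3$, $\mu_0=1$, and $\mu_r=D(D-1)^{r-1}$ for $r\ge1$.
Identify level $r$ of the infinite rooted $D$-regular tree with
$\Z/\mu_r$, the parent of a vertex being its residue modulo
$\mu_{r-1}$.

For each $x\in V$, we place this tree over $G$ by maps
$p_{x,r}\colon\Z/\mu_r\to V$. The root lies over $x$. A vertex over
$y$ receives one child over each neighbor of $y$ that is not the image
of its parent, and its remaining children lie over $y$. Consequently,
\begin{equation}\label{eqn:local}
  \parbox{0.8\textwidth}{a vertex over $y$ has exactly one neighbor
    over each $z\sim y$, and all its other neighbors lie over $y$.}
\end{equation}
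This is the defining property of a reduction. At least two children of
each vertex stay in place, so we may arrange that
\begin{equation}\label{eqn:zeroOne}
  p_{x,r}(0)=p_{x,r}(1)=x\qquad\text{for all }r\ge1.
\end{equation}
Let $\nu_{x,r}(y)=|p_{x,r}^{-1}(y)|$ and
$u_{x,r}=\nu_{x,0}+\dots+\nu_{x,r}$. For $y\sim z$, let $q_{x,r}(y,z)$
count the edges from a vertex of level $r$ over $y$ to a child over
$z$.

\begin{lemma}\label{lem:tree}
  We have
  \begin{equation}\label{eqn:treeFlow}
    q_{x,r}(y,z)-q_{x,r}(z,y)=u_{x,r}(y)-u_{x,r}(z).
  \end{equation}
  Moreover, the points $\xi_{x,r}=L^{-1}\nu_{x,r}/\mu_r\in W_\Q$ tend
  to zero as $r\to\infty$, and $u_{x,r}\in\Q[L]\,\xi_{x,r}$ in $W$.
\end{lemma}

\begin{proof}
  By \eqref{eqn:local}, there are $u_{x,r}(y)$ directed edges over
  $(y,z)$ starting in levels $0,\dots,r$, and $u_{x,r}(z)$ over
  $(z,y)$. An edge with both ends in these levels contributes equally
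  to the two counts. Subtracting gives \eqref{eqn:treeFlow}.

  The neighbors of a vertex over $y$ are counted by the vector
  $(D-L)\delta_y$. Summing over a level gives
  $\nu_{x,r}=\mu_rQ_r(L)\delta_x$, where
  \[
    Q_0=1,\qquad Q_1=1-\lambda/D,\qquad
    (D-1)Q_{r+1}=(D-\lambda)Q_r-Q_{r-1}.
  \]
  For $0<\lambda\le2\Delta$, we claim that
  $Q_r(\lambda)/Q_{r-1}(\lambda)\in[\frac12,1-\lambda/D]$. This holds
  for $r=1$. If it holds for $r$, then
  \[
    \frac12\le\frac{D-\lambda-2}{D-1}
    \le\frac{Q_{r+1}(\lambda)}{Q_r(\lambda)}
    \le\frac{D-\lambda-1}{D-1}\le1-\frac\lambda D.
  \]
  Thus $Q_r(L)$ is invertible on $W$ and tends to zero. It follows
  that $\xi_{x,r}=L^{-1}Q_r(L)\delta_x\to0$ and that
  $\Q[L]\,\xi_{x,r}=\Q[L]\,\delta_x$, which contains $u_{x,r}$.
\end{proof}

\subsection{A finite pattern of orbits}

The next lemma produces a graph $K$ with labels $\theta_a\in\Lambda$.
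A vertex $a$ will stand for an orbit of $k$ points, of which
$k/n+L\theta_a(y)$ lie over $y$. An edge $(a,b)$ will stand for an
orbit of edges that pushes forward to the potential flow
$\dd(\theta_b-\theta_a)$. The trees will be attached at the terminals.
It is essential that the constant $M$ not depend on the data
$\xi_x,u_x$.

\begin{lemma}\label{lem:pattern}
  There is a constant $M>0$, depending only on $G$, with the following
  property. Let $\varepsilon>0$, and for each $x\in V$ let
  $\xi_x\in W_\Q$ and $u_x\in\Lambda\cap\Q[L]\,\xi_x$, with
  $\|\xi_x\|<\varepsilon$. Then, for all sufficiently large multiples
  $k$ of some positive integer, there is a finite connected unweighted
  graph $K$ with labels $\theta_a\in\Lambda$ and with a nonempty set
  of \emph{terminals} of each type $x\in V$, such that:
  \begin{enumerate}[label=(\roman*)]
  \item A terminal of type $x$ has label $k\xi_x$ and just one
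    neighbor. This neighbor has label $k\xi_x-u_x$, is not a terminal,
    and is adjacent to no other terminal.
  \item At each nonterminal $a$, we have
    $\sum_{b\sim a}(\theta_a-\theta_b)=L\theta_a$ in $W$.
  \item At each vertex $a$, we have
    $\|\theta_a\|+\sum_{b\sim a}\|\theta_a-\theta_b\|\le
    M\varepsilon k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{Step 1: a positive spanning set.} Suppose that $L$ has $l$
  distinct eigenvalues on $W$. Evaluation at these eigenvalues
  identifies $\R[L]$ with $\R^l$. Choose positive rationals
  $c_1,\dots,c_{2l}$, one slightly above and one slightly below each
  eigenvalue, and set
  \[
    H_j=L(L-c_j)^{-1}\in\Q[L].
  \]
  As the $c_j$ approach the eigenvalues, the directions of the $H_j$
  approach those of the $2l$ signed coordinate vectors. We may
  therefore fix the $c_j$, depending only on $G$, so that the convex
  cone generated by the $H_j$ is all of $\R[L]$. Applying this to
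  $Y-\sum_jH_j$ shows that every $Y\in\R[L]$ is a combination of the
  $H_j$ with strictly positive coefficients. If $Y\in\Q[L]$, the
  coefficients can be chosen rational, since rational solutions are
  dense among the real solutions of a rational linear system.

  \emph{Step 2: hubs and anchors.} Fix $x$, and abbreviate
  $\xi=\xi_x$ and $u=u_x=Y\xi$, where $Y\in\Q[L]$. Choose a rational
  $\tau>0$ so small that $1-\tau Y$ is invertible and $h=\xi-\tau u$
  satisfies $\|h\|<\varepsilon$. Then $u\in\Q[L]\,h$, so
  $u=\sum_j\beta_jH_jh$ with positive rational $\beta_j$. Put
  \[
    \eta_j=h-H_jh=c_j(c_j-L)^{-1}h,\qquad\text{so that}\qquad
    L\eta_j=c_j(\eta_j-h).
  \]
  Choose a positive integer $\kappa$ such that all the vectors
  $f_j=\kappa\beta_j(h-\eta_j)$ lie in $\Lambda$. Note that
  $\sum_jf_j=\kappa u$. Take $k$ sufficiently large and divisible
  that, for every $x$, the points $k\xi$, $kh$, and $k\eta_j$ lie in
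  $n\Lambda$, and the numbers
  \[
    k\tau,\qquad m_j=k/(\kappa\beta_j),\qquad c_jm_j
  \]
  are integers greater than $1$.

  Form a labeled tree as follows. Its center, the \emph{hub}, has
  label $kh$. There are $\kappa$ terminals with label $k\xi$, and from
  each a path of $k\tau$ edges runs to the hub, the label decreasing
  by $u$ at each step. For each $j$, a path of $m_j$ edges runs from
  the hub to an \emph{anchor} with label $k\eta_j$, the label
  decreasing by $f_j$ at each step. Take $\prod_jc_jm_j$ copies of
  this tree. For each $j$, identify their $j$th anchors in groups of
  $c_jm_j$. Keep one component $K_x$ of the resulting simple graph.

  At a $j$th anchor, the sum in (ii) is
  \[
    -c_jm_jf_j=kc_j(\eta_j-h)=L(k\eta_j),
  \]
  as required. At hubs and at interior vertices of the paths, the sum
  is zero. All labels lie on segments between the points $k\xi$, $kh$,
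  and $k\eta_j$, so their norms are at most a constant times
  $\varepsilon k$. The same bound holds for the sum of norms in (iii)
  at an anchor, which equals $kc_j\|H_jh\|$. These constants involve
  only $L$ and the $c_j$. At any other vertex, the sum of norms is
  independent of $k$, and so is at most $\varepsilon k$ for large $k$.

  \emph{Step 3: balancing the other vertices.} Let $a$ be a hub or an
  interior vertex of a path. Using the representative of $\theta_a$
  with minimum zero, write
  \[
    \theta_a=\delta_{x_1}+\dots+\delta_{x_m},\qquad
    0\le m\le n\|\theta_a\|.
  \]
  Attach a new copy of the Cartesian power $G^m$ by identifying its
  vertex $(x_1,\dots,x_m)$ with $a$. Give $(y_1,\dots,y_m)$ the label
  $\sum_i\delta_{y_i}$. Within this copy, the sum in (ii) is
  \[
    \sum_{i=1}^m\sum_{z\sim y_i}(\delta_{y_i}-\delta_z)
    =L\sum_{i=1}^m\delta_{y_i}.
  \]
  Hence (ii) now holds at $a$ and at all new vertices. The copy
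  contributes at most $(1+2\Delta)m$ to the left side of (iii), so
  (iii) holds with a constant depending only on $G$.

  Finally, at a hub we have $n\mid m$, because $kh\in n\Lambda$. The
  attached copy of $G^m$ therefore contains a vertex in which all
  elements of $V$ occur equally often. Its label is zero in $W$.
  Choose one such vertex for each $x$, and connect the chosen vertices
  by $n-1$ edges forming a path. These edges affect neither (ii) nor
  (iii), and the resulting graph $K$ is connected.
\end{proof}

\begin{remark}
  The use of attached branches to realize a prescribed function of the
  eigenvalues is reminiscent of the construction of tree eigenvalues
  by \citet{Salez2015}. The assembly below uses the permutation
  voltages of \citet{GrTu1977}, in the spirit of the finite common
  covers of \citet{Leighton1982} and \citet{BaKu1990}.
\end{remark}

\subsection{Lifting the pattern}

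\begin{proof}[Proof of Theorem~\ref{thm:graph}]
  Let $M$ be as in Lemma~\ref{lem:pattern}, and put
  $\varepsilon=1/(4n\Delta M)$. By Lemma~\ref{lem:tree}, there is
  $R\ge1$ with $\|\xi_{x,R}\|<\varepsilon$ for all $x$. Apply
  Lemma~\ref{lem:pattern} to $\xi_x=\xi_{x,R}$ and $u_x=u_{x,R}$,
  taking $k$ to be a multiple of $4n\mu_{R+1}$. Let $\Omega=\Z/k$,
  represented by $\{0,\dots,k-1\}$.

  \emph{Step 1: placing $\Omega$ over $G$.} For a vertex $a$ of $K$,
  the integers
  \[
    \nu_a(y)=k/n+L\theta_a(y),\qquad y\in V,
  \]
  sum to $k$ and are at least $3k/(4n)$. Choose a map
  $p_a\colon\Omega\to V$ with these fiber sizes. For a terminal of
  type $x$, we have $\nu_a=(k/\mu_R)\nu_{x,R}$, and we choose
  $p_a(\omega)=p_{x,R}(\omega\bmod\mu_R)$.

  For an edge $(a,b)$ of $K$, write $f_{ab}=\theta_a-\theta_b$. If
  neither end is a terminal, set
  \[
    q_{ab}(y,z)=\max\{f_{ab}(y)-f_{ab}(z),\,0\},\qquad y\sim z.
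  \]
  If $a$ is a terminal of type $x$, set
  $q_{ab}(y,z)=q_{ba}(z,y)=q_{x,R}(y,z)$. In both cases, using
  \eqref{eqn:treeFlow} in the second,
  \begin{equation}\label{eqn:net}
    q_{ab}(y,z)=q_{ba}(z,y),\qquad
    q_{ab}(y,z)-q_{ab}(z,y)=f_{ab}(y)-f_{ab}(z).
  \end{equation}
  For each $a$ and $y$, parts (i) and (iii) of Lemma~\ref{lem:pattern}
  give
  \[
    \sum_{b\sim a}\sum_{z\sim y}q_{ab}(y,z)
    \le\Delta M\varepsilon k+\mu_{R+1}\le\frac k{2n}<\nu_a(y).
  \]
  We may thus choose sets $\Omega_{ab}(y,z)\subset p_a^{-1}(y)$ of
  sizes $q_{ab}(y,z)$ that are pairwise disjoint for each fixed $a$.
  For a terminal $a$ of type $x$, we make the specific choice
  \begin{equation}\label{eqn:terminal}
    \Omega_{ab}(y,z)=\{\omega:0\le\omega<\mu_{R+1},\
    p_a(\omega)=y,\ p_{x,R+1}(\omega)=z\}.
  \end{equation}

  \emph{Step 2: permutations of $\Omega$.} For each edge $(a,b)$ of
  $K$, choose a permutation $g_{ab}=g_{ba}^{-1}$ that maps each
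  $\Omega_{ab}(y,z)$ onto $\Omega_{ba}(z,y)$, and maps the rest of
  $p_a^{-1}(y)$ onto the rest of $p_b^{-1}(y)$. The two remainders
  have the same size, since by \eqref{eqn:net},
  \[
    \nu_a(y)-\nu_b(y)=Lf_{ab}(y)
    =\sum_{z\sim y}\bigl(q_{ab}(y,z)-q_{ba}(y,z)\bigr).
  \]
  Next, let $a$ be a nonterminal and $e=\{y,z\}$ an edge of $G$. The
  nonempty sets
  \[
    p_a^{-1}(y)\setminus\bigcup_{b\sim a}\Omega_{ab}(y,z)
    \qquad\text{and}\qquad
    p_a^{-1}(z)\setminus\bigcup_{b\sim a}\Omega_{ab}(z,y)
  \]
  have the same size, because Lemma~\ref{lem:pattern}(ii) and
  \eqref{eqn:net} give
  \[
    \nu_a(y)-\nu_a(z)=\sum_{b\sim a}\bigl(f_{ab}(y)-f_{ab}(z)\bigr)
    =\sum_{b\sim a}\bigl(q_{ab}(y,z)-q_{ab}(z,y)\bigr).
  \]
  Let $g_{a,e}$ be an involution exchanging these two sets and fixing
  all other points. By construction, if $p_a(\omega)=y$, then the list
  \begin{equation}\label{eqn:list}
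    p_b(g_{ab}\omega)\quad(b\sim a),\qquad
    p_a(g_{a,e}\omega)\quad(e\in E)
  \end{equation}
  contains each neighbor of $y$ exactly once, and all its other
  entries are $y$.

  \emph{Step 3: the graph $Z$.} Let $\Sigma$ be the group of all
  permutations of $\Omega$. Let $\Gamma\subset\Sigma$ be the cyclic
  group of translations, and $\Gamma_r$ the subgroup of translations
  by multiples of $\mu_r$. The vertices of $Z$, and their images in
  $G$, are as follows, where $\sigma$ ranges over $\Sigma$:
  \begin{itemize}
  \item for a nonterminal $a$, the pairs $(a,\sigma)$, with
    $p(a,\sigma)=p_a(\sigma(0))$;
  \item for a terminal $a$ of type $x$ and $0\le r\le R$, the triples
    $(a,r,\Gamma_r\sigma)$, with
    $p(a,r,\Gamma_r\sigma)=p_{x,r}(\sigma(0)\bmod\mu_r)$.
  \end{itemize}
  For a terminal $a$, we use $(a,\sigma)$ as another name for
  $(a,R,\Gamma_R\sigma)$. The formula $p(a,\sigma)=p_a(\sigma(0))$
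  remains valid. Fix one terminal $a_0$, with neighbor $b_0$, and put
  $g_0=g_{a_0b_0}$. Let $\iota$ be the transposition of $0$ and $1$.
  The edges of $Z$ are
  \begin{enumerate}[label=(E\arabic*)]
  \item $(a,\sigma)\sim(b,g_{ab}\sigma)$, for edges $(a,b)$ of $K$;
  \item $(a,\sigma)\sim(a,g_{a,e}\sigma)$, for nonterminals $a$ and
    $e\in E$;
  \item $(a,r,\Gamma_r\sigma)\sim(a,r+1,\Gamma_{r+1}\sigma)$, for
    terminals $a$ and $0\le r<R$;
  \item $(b_0,g_0\sigma)\sim(b_0,g_0\iota\sigma)$.
  \end{enumerate}
  Each unordered pair is counted once. By \eqref{eqn:zeroOne} and
  \eqref{eqn:terminal}, we have $p_{b_0}(g_0(0))=p_{b_0}(g_0(1))$, so
  the edges (E4) are idle.

  The graph $Z$ is connected. Indeed, $(b_0,g_0\sigma)$ is joined to
  $(b_0,g_0\gamma\sigma)$, for every $\gamma\in\Gamma$, through the
  root $(a_0,0,\Gamma\sigma)$. It is also adjacent to
  $(b_0,g_0\iota\sigma)$. Since $\Gamma$ and $\iota$ generate
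  $\Sigma$, all vertices $(b_0,\sigma)$ lie in one component. Every
  other vertex is joined to one of these by edges (E1) and (E3),
  because $K$ is connected.

  We next check \eqref{eqn:local} for $p$. At a nonterminal
  $(a,\sigma)$, the neighbors listed in (E1), (E2), and (E4) are
  distinct from one another and from $(a,\sigma)$: the graph $K$ is
  simple, different involutions $g_{a,e}$ exchange points between
  different pairs of fibers, and $g_0\iota g_0^{-1}$ preserves the
  fibers of $p_{b_0}$. Thus \eqref{eqn:local} follows from
  \eqref{eqn:list} with $\omega=\sigma(0)$. At $(a,r,\Gamma_r\sigma)$
  with $r<R$, the neighbors correspond bijectively to the neighbors of
  the tree vertex $\sigma(0)\bmod\mu_r$, and have the same images.
  For $r=R$, the neighbors other than the parent are
  $(b,g_{ab}\gamma\sigma)$ with $\gamma\in\Gamma_R$. Here
  $\omega=\gamma\sigma(0)$ runs once through the class of $\sigma(0)$
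  modulo $\mu_R$. By \eqref{eqn:terminal}, the neighbors with
  $\omega<\mu_{R+1}$ have the same images as the children in the tree,
  and the remaining edges are idle. So $p$ is a reduction.

  \emph{Step 4: symmetry.} Let $\Gamma$ act on $Z$ by
  $\sigma\mapsto\sigma\gamma$. This preserves each of the four
  families of edges. For a terminal $a$ of type $x$, the root
  $(a,0,\Gamma)$ lies over $x$ and is fixed, which proves (i).

  Every invariant flow is a linear combination of orbit sums, each
  obtained by adding the $k$ translates of the unit flow along a
  single edge. As $\gamma$ runs through $\Gamma$, the point
  $\sigma\gamma(0)$ runs once through $\Omega$. Hence the pushforward
  of an orbit sum, evaluated at $(y,z)$, is
  \begin{align*}
    q_{ab}(y,z)-q_{ab}(z,y)&\qquad\text{for (E1)},\\
    (k/\mu_{r+1})\bigl(q_{x,r}(y,z)-q_{x,r}(z,y)\bigr)
    &\qquad\text{for (E3)}.
  \end{align*}
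  These are potential flows by \eqref{eqn:net} and
  \eqref{eqn:treeFlow}. For (E2) the pushforward is zero, since
  $g_{a,e}$ moves equally many points in the two directions, and for
  (E4) it is zero since the edges are idle. This proves (ii).
\end{proof}

\section{Uniqueness of the Hodge decomposition}

A \emph{solution} assigns a value $\phi(G,\cdot)$ to every cooperation
structure $G$. It satisfies \emph{marginality} if, for fixed $G$ and
$i$, the payoff $\phi_i(G,v)$ depends only on $\dd_iv$. This axiom of
\citet{Young1985} is implied by linearity together with the
null-player property. A solution is \emph{invariant under refinement}
if
\[
  \sum_{a\in A_i}\phi_a(G',v\circ\pi)=\phi_i(G,v)
\]
for every refinement with $\pi(N')=N$.

Similarly, a \emph{decomposition rule} assigns games $\Phi_i(G,v)$,
$i\in N$, to every game $v$ on every $G$. It is efficient if
$\sum_i\Phi_i(G,v)=v$, and satisfies marginality if $\Phi_i(G,v)$
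depends only on $G$, $i$, and $\dd_iv$. It is invariant under
refinement if $\sum_{a\in A_i}\Phi_a(G',v\circ\pi)=\Phi_i(G,v)\circ\pi$
for every refinement.

\begin{theorem}\label{thm:unique}
  On the class of all cooperation structures with positive integer
  weights, the Hodge value is the only solution, and the Hodge
  decomposition is the only decomposition rule, satisfying efficiency,
  marginality, and invariance under refinement. The same is true on
  the class of all unweighted cooperation structures.
\end{theorem}

\begin{proof}
  The Hodge value and decomposition have these properties by
  \eqref{eqn:current} and \eqref{eqn:hodgeInvariant}. Conversely, let
  $\phi$ be a solution that has them.

  First, we derive the null-player property. Let $G^+$ be obtained
  from $G$ by adjoining a player $j$ who may always join or leave,
  with weight $1$, and whose presence does not affect the other moves.
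  Then $G^+$ refines $G$ with $A_i=\{i\}$. It also refines the
  unweighted structure on $\{j\}$, with either $A_j=\{j\}$ or
  $A_j=\{i,j\}$. Comparing these for the zero game gives
  $\phi_i(G,0)=\phi_i(G^+,0)=0$. By marginality, every null player
  receives zero.

  Next, let $\pi\colon X\to G$ be the refinement constructed in the
  proof of Theorem~\ref{thm:main}, with $T=N$. The non-idle edges of
  any one agent all lie over a single edge $e$ of $G$. That agent's
  payoff in $v\circ\pi$ therefore depends only on $\dd v(e)$, and
  vanishes when $\dd v(e)=0$. By invariance under refinement,
  \begin{equation}\label{eqn:separable}
    \phi_i(G,v)=\sum_{e\in E_i}\psi^G_e\bigl(\dd v(e)\bigr)
  \end{equation}
  for functions $\psi^G_e\colon\R\to\R$ with $\psi^G_e(0)=0$.
  Efficiency, applied to $u-u(\emptyset)$, gives
  \begin{equation}\label{eqn:efficient}
    \sum_{e\in E}\psi^G_e\bigl(\dd u(e)\bigr)=u(N)-u(\emptyset)
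    \qquad\text{for all }u\colon V\to\R.
  \end{equation}
  For an edge $e=(x,y)$, take $u=\beta\delta_y-\alpha\delta_x$, and
  subtract the equations for $\beta\delta_y$ and for
  $-\alpha\delta_x$. No other edge meets both $x$ and $y$, so we are
  left with $\psi^G_e(\alpha+\beta)=\psi^G_e(\alpha)+\psi^G_e(\beta)$.
  In particular, $\psi^G_e$ is odd.

  Fix $c\ne0$, and define a flow by $J^G(e)=\psi^G_e(c)/c$. Taking
  $u=c\delta_x$ in \eqref{eqn:efficient} shows that $J^G$ is a unit
  flow from $\emptyset$ to $N$. Now apply invariance under refinement
  to a game for which $\dd_iv$ equals $c$ on one edge and zero
  elsewhere. By \eqref{eqn:separable}, every refinement with
  $\pi(N')=N$ satisfies $\pi_*J^{G'}=J^G$. A symmetry is such a
  refinement, so $J^X$ is invariant under the symmetries of $X$. It
  thus defines a value on $X$ satisfying the Shapley axioms, and
  Theorem~\ref{thm:main} gives $J^G=\pi_*J^X=I^{\emptyset,N}$. Since
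  $c$ was arbitrary, \eqref{eqn:separable} is the Hodge value.

  Finally, let $\Phi$ be a decomposition rule with the three
  properties. Evaluating it at the grand coalition gives a solution
  with the same properties, which must be the Hodge value. For
  $T\in V$, take the refinement of Theorem~\ref{thm:main} with
  $\pi(N')=T$. Then
  \[
    \Phi_i(G,v)(T)=\sum_{a\in A_i}\Phi_a(X,v\circ\pi)(N')=v_i(T).
  \]
  If $G$ is unweighted, then so is every structure used in this proof,
  which gives the last assertion.
\end{proof}

\section{Conclusion}

Every cooperation structure with integer weights has a finite
refinement on which Shapley's axioms determine the total paid to each
player's agents, and that total is the Hodge payoff. The
least-squares projection of \citet{StTe2019} and the voltage law of
\citet{LaGr2009} can therefore both be derived from symmetry, once a
game is identified with its refinements. Any other solution that is
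defined on all cooperation structures and satisfies Shapley's axioms
must change some payoff under refinement, and on the refinement
constructed here it changes that payoff to the Hodge payoff.

The result concerns existence and gives no efficient method of
computation. It determines the totals of the groups, and makes no
claim about the payoffs of individual agents. The refinements also
leave special classes such as precedence constraints, so
Theorem~\ref{thm:unique} does not characterize solutions defined only
on such a class. We do not know how small the graph in
Theorem~\ref{thm:graph} can be.

\begin{thebibliography}{99}

\bibitem[Aguilera et~al.(2010)]{AgDiEs2010}
N.~E. Aguilera, S.~C. Di~Marco, and M.~S. Escalante, \emph{The Shapley
value for arbitrary families of coalitions}, European J. Oper. Res.
204 (2010), 125--138.

\bibitem[Algaba et~al.(2024)]{AlReSo2024}
E.~Algaba, E.~R\'emila, and P.~Solal, \emph{Flow methods for
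cooperative games with generalized coalition configuration},
arXiv:2411.13684.

\bibitem[Baker and Norine(2009)]{BaNo2009}
M.~Baker and S.~Norine, \emph{Harmonic morphisms and hyperelliptic
graphs}, Int. Math. Res. Not. (2009), 2914--2955.

\bibitem[Bass and Kulkarni(1990)]{BaKu1990}
H.~Bass and R.~Kulkarni, \emph{Uniform tree lattices}, J. Amer. Math.
Soc. 3 (1990), 843--902.

\bibitem[Faigle and Kern(1992)]{FaKe1992}
U.~Faigle and W.~Kern, \emph{The Shapley value for cooperative games
under precedence constraints}, Internat. J. Game Theory 21 (1992),
249--266.

\bibitem[Gross and Tucker(1977)]{GrTu1977}
J.~L. Gross and T.~W. Tucker, \emph{Generating all graph coverings by
permutation voltage assignments}, Discrete Math. 18 (1977), 273--283.

\bibitem[Kalai and Samet(1987)]{KaSa1987}
E.~Kalai and D.~Samet, \emph{On weighted Shapley values}, Internat. J.
Game Theory 16 (1987), 205--222.

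\bibitem[Khmelnitskaya et~al.(2016)]{KhSeTa2016}
A.~Khmelnitskaya, \"O.~Sel\c{c}uk, and D.~Talman, \emph{The Shapley
value for directed graph games}, Oper. Res. Lett. 44 (2016), 143--147.

\bibitem[Lange and Grabisch(2009)]{LaGr2009}
F.~Lange and M.~Grabisch, \emph{Values on regular games under
Kirchhoff's laws}, Math. Social Sci. 58 (2009), 322--340.

\bibitem[Leighton(1982)]{Leighton1982}
F.~T. Leighton, \emph{Finite common coverings of graphs}, J. Combin.
Theory Ser. B 33 (1982), 231--238.

\bibitem[Lim(2021)]{Lim2021}
T.~Lim, \emph{A Hodge theoretic extension of Shapley axioms}, later
titled \emph{Axiomatic and probabilistic foundations for the
Hodge-theoretic Shapley value}, arXiv:2106.15094.

\bibitem[Lim(2022)]{Lim2022}
T.~Lim, \emph{Cooperative networks and Hodge--Shapley value},
arXiv:2203.06860.

\bibitem[Salez(2015)]{Salez2015}
J.~Salez, \emph{Every totally real algebraic integer is a tree
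eigenvalue}, J. Combin. Theory Ser. B 111 (2015), 249--256.

\bibitem[Shapley(1953)]{Shapley1953}
L.~S. Shapley, \emph{A value for $n$-person games}, in Contributions
to the Theory of Games II, Ann. of Math. Stud. 28, Princeton Univ.
Press, 1953, 307--317.

\bibitem[Sprumont(2005)]{Sprumont2005}
Y.~Sprumont, \emph{On the discrete version of the Aumann--Shapley
cost-sharing method}, Econometrica 73 (2005), 1693--1712.

\bibitem[Stern and Tettenhorst(2019)]{StTe2019}
A.~Stern and A.~Tettenhorst, \emph{Hodge decomposition and the Shapley
value of a cooperative game}, Games Econom. Behav. 113 (2019),
186--198.

\bibitem[Urakawa(2000)]{Urakawa2000}
H.~Urakawa, \emph{A discrete analogue of the harmonic morphism and
Green kernel comparison theorems}, Glasg. Math. J. 42 (2000),
319--334.

\bibitem[Weber(1988)]{Weber1988}
R.~J. Weber, \emph{Probabilistic values for games}, in The Shapley
Value (A.~E. Roth, ed.), Cambridge Univ. Press, 1988, 101--119.

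\bibitem[Young(1985)]{Young1985}
H.~P. Young, \emph{Monotonic solutions of cooperative games},
Internat. J. Game Theory 14 (1985), 65--72.

\end{thebibliography}

\end{document}
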